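# The Critical Mixing Rate for Root-T Estimation of Inverse-Density-Weighted Expectations with Exogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much serial dependence in the regressors is compatible with $\sqrt T$-consistent estimation of $E[Y/f(X)]$. The regressors are stationary and strictly exogenous, with mixing coefficients $O(t^{-a})$. Their unknown density $f$ on $[0,1]^d$ is bounded above and below and has Hölder order $b\ge0$. The regression function has Hölder order $s$, and the conditional covariance matrices of the errors have bounded eigenvalues. When $s+b>d/2$, the critical value of $a$ is $d/(d+2s)$ for $s\ge d/2$, and $\max\{d/(d+2s),\,b/(2s+3b-d)\}$ for $s<d/2$. It is the same under strong mixing and absolute regularity, and it is always below one. Above it, an explicit estimator has the first-order expansion of an efficient estimator for independent data. Below it, every estimator loses a power of $T$ in the worst case. For absolutely regular regressors and $s+b\ge d/2$, the minimax exponent in probability is found for every $a>0$.

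*JEL codes:* C14, C22

*Keywords:* Semiparametric estimation, long-range dependence, minimax rates.

## 1 Introduction

Suppose that $Y_t=g(X_t)+\epsilon_t$ is observed for $t=1,\dots,T$, where $X_t$ is a stationary series with unknown density $f$ on $[0,1]^d$. The object of this paper is

$$\theta_0=\int g(x)\,dx=E\left[\frac{Y_t}{f(X_t)}\right].\tag{1.1}$$

Such expectations underlie special regressor estimators. They also measure consumer surplus, in which case $X_t$ is a price and may stay fixed for long spells. It therefore matters how persistent $X_t$ can be before $\sqrt T$-consistency is lost.

For independent data, Lewbel and Schennach (2007) give an efficient estimator when $d=1$. Holzmann and Meister (2024) reach the rate $\sqrt T$ in any dimension when $g$ has Hölder order $s\ge d/2$, with no smoothness of $f$. If $f$ has Hölder order $b$, the work of Robins et al. (2008, 2009) on the closely related missing-data mean points to the boundary $s+b=d/2$.

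For dependent data, the available conditions are sufficient ones. Chu and Jacho-Chávez (2012), the starting point of this paper, study a $k$-nearest neighbour estimator for $d=1$. Their assumptions require the strong mixing coefficients to satisfy $\sum_t t\alpha(t)<\infty$, which means $a>2$ when $\alpha(t)\asymp t^{-a}$. Azaïs, Delyon and Portier (2018) treat noiseless responses along a Markov chain whose return times have more than three moments. Gao, Hou and Lin (2026) obtain the order of nearest neighbour radii under geometric mixing.

In other problems, slow mixing is known not always to reduce rates of convergence; see Robinson and Hidalgo (1997), Ziemann and Tu (2022), and Deb and Mukherjee (2024). We know of no earlier necessary condition on the mixing rate for (1.1), and of no $\sqrt T$-consistency result for it over a class with nonsummable mixing coefficients.

We take the regressors to be strictly exogenous and $f$ to be bounded above and below. For $s+b>d/2$, we show that the critical mixing exponent is

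$$a^*=\begin{cases}\dfrac{d}{d+2s},& s\ge d/2,\\[3mm] \max\left\{\dfrac{d}{d+2s},\ \dfrac{b}{2s+3b-d}\right\},& s<d/2.\end{cases}\tag{1.2}$$

For a Lipschitz function of one regressor, $a^*=1/3$. Since $a^*<1$ throughout, the mixing coefficients need not be summable. Under absolute regularity we also find the exact minimax exponent below the threshold.

The two terms in (1.2) have different causes. The first arises because a persistent series can miss an entire region. The second is the price of not knowing $f$. Its lower bound uses spells of many lengths whose rough densities add up to a smooth one. Its upper bound uses an estimator that smooths $g$ and $f$ over two different data-dependent partitions.

Section 2 gives the estimators and the theorems, Section 3 gives examples, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Main Results

### 2.1 Basic Notations

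Let $P$ be the law of $X_0$, and write $\mu h=\int h\,d\mu$. Bars $|\cdot|$ denote Euclidean norm or volume. The norm $\|h\|_{C^s}$ is the largest of the suprema of the derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder constants of the highest ones. Put

$$S=s/d,\qquad B=b/d,\qquad L_T=\frac1T\sum_{t=1}^T\frac{\epsilon_t}{f(X_t)}.$$

The strong mixing and absolute regularity coefficients between $(X_u)_{u\le0}$ and $(X_u)_{u\ge t}$ are $\alpha(t)\le\beta(t)$.

Fix an integer $k\ge\max(s,b)$. For a dyadic cube $Q$, let $\varphi_Q$ be a basis of the polynomials of degree at most $k$, set to zero outside $Q$. It is obtained by rescaling one fixed basis, has first entry $1_Q$, and satisfies $\int\varphi_Q\varphi_Q'=|Q|I$. Define $\Pi_Q\mu=|Q|^{-1}\varphi_Q'\,\mu\varphi_Q$, identifying a function $h$ with the measure $h\,dx$. Then $\Pi_Q$ is bounded in supremum norm, and $|h-\Pi_Qh|\le C\|h\|_{C^s}|Q|^S$ on $Q$.

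### 2.2 Asymptotic Expansions of Two Partitioning Estimators

Fix $s>0$, $b\ge0$, $a>0$ and $M\ge2$.

**Assumption A:**

(A1) *Design:* $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary on $[0,1]^d$, with density $1/M\le f\le M$.

(A2) *Smoothness:* $\|g\|_{C^s}\le M$. If $b>0$, then also $\|f\|_{C^b}\le M$.

(A3) *Exogeneity:* Given the whole regressor process, $(\epsilon_1,\dots,\epsilon_T)$ has mean zero, and the eigenvalues of its covariance matrix are at most $M$.

(A4) *Mixing:* Either (a) $\alpha(t)\le Mt^{-a}$ for all $t\ge1$, or (b) $\beta(t)\le Mt^{-a}$ for all $t\geq1$.

Call the two resulting models $\mathcal P_\alpha\supset\mathcal P_\beta$. The errors may be heteroskedastic and serially correlated. The pairs $(X_0,X_t)$ need not have densities.

**The first estimator.** Take an empirical measure $\mathbb P_1$ of the regressors and a smallest dyadic volume $v_0$. Call $Q$ *covered* if all eigenvalues of

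$$\Gamma_Q=|Q|^{-1}\mathbb P_1\varphi_Q\varphi_Q'$$

lie in $[1/\log T,\log T]$. If the unit cube is not covered, both estimators are set to zero. Otherwise, starting from the unit cube, split a cube whenever its volume exceeds $v_0$ and all its $2^d$ children are covered. Let $\mathcal Q$ be the resulting partition. Let $\hat g$ be the least squares polynomial fit on each $Q\in\mathcal Q$, computed from the same observations as $\mathbb P_1$.

Using the whole sample and $v_0\asymp T^{-1}\exp\sqrt{\log T}$, define

$$\tilde\theta=\int\hat g.\tag{2.1}$$

**The second estimator.** When $s\le d/2$, the bias of (2.1) needs correction. Choose $q\in(0,1)$ and $r>0$, and put

$$p=1+q,\qquad \kappa=r/(S+B),\qquad v_0\asymp\min(T^{-\kappa},T^{-q/p}),\qquad n=\lfloor T/\log T\rfloor.$$

Let $\mathbb P_1,\mathbb P_2,\mathbb P_3$ be the empirical measures of the regressors over $I_1=[1,n]$, $I_2=(2n,T-2n]$ and $I_3=(T-n,T]$. The use of separate subsamples for separate nuisance estimates follows Newey and Robins (2018).

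1. Construct $\mathcal Q$ and $\hat g$ from $I_1$.
2. For $Q\in\mathcal Q$ of side $2^{-j}$, let $Q^*$ be its ancestor of side $2^{-\lceil j/2\rceil}$. On $Q$, put $\hat u=\Pi_{Q^*}\big[1/\max(\Pi_{Q^*}\mathbb P_1,\,1/\log T)\big]$.
3. Repeat the splits that produced $\mathcal Q$, but also stop at any cube $R$ with $\mathbb P_2(R)>|R|\log T$. This gives a coarser partition $\mathcal R$. On $R\in\mathcal R$, put $\tilde f=\Pi_R\mathbb P_3$. Set $\hat w=2\hat u-\hat u^2\tilde f$.
4. For $Q\in\mathcal Q$, put $H_Q=(1+\sup_Q|\hat w|)(|Q|+\mathbb P_2(Q))$. Call $Q$ *heavy* if $H_Q>|Q|\log^3T$. *Drop* $Q$ if it is heavy and $(TH_Q)^q>T^r|Q|^S$. Let $w^\circ$ be zero on dropped cubes and $\hat w$ elsewhere.

The estimator is

$$\hat\theta=\int\hat g+\frac1{T-4n}\sum_{t\in I_2}w^\circ(X_t)\{Y_t-\hat g(X_t)\}.\tag{2.2}$$

**Theorem 1** *Let $0<q<\min(a,1)$ and $p=1+q$.*

*(a) If $r<\min\{S,\,q(1+S)/p\}$, then under every law in $\mathcal P_\alpha$,*

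$$\tilde\theta-\theta_0=L_T+o_p(T^{-1/2})+O_p(T^{-r}).$$

*This holds uniformly over $\mathcal P_\alpha$ if $b>0$. If $b=0$, it holds uniformly with $O_p$ in place of $o_p$.*

*(b) Let $b>0$. Put $\omega=q/2$ for the model $\mathcal P_\beta$, and $\omega=q/p$ for the model $\mathcal P_\alpha$. Suppose that*

$$0<r<S+B,\qquad r\le\frac{q(1+S)}p,\qquad r\le\frac{2(S+B)}{1+2S+B+B/q},\tag{2.3}$$

*and that*

$$S\ge\omega\quad\text{or}\quad\kappa(B+\omega)\le q.\tag{2.4}$$

*Then, for a constant $C$ and uniformly over the model,*

$$\hat\theta-\theta_0=L_T+o_p(T^{-1/2})+O_p(T^{-r}\log^CT).$$

### 2.3 The Minimax Exponent and the Critical Mixing Rate

Let $r^*(\mathcal P)$ be the supremum of those $r$ for which some estimator has error $o_p(T^{-r})$ uniformly over $\mathcal P$. Define

$$r_1=\frac{a(d+s)}{d(1+a)},\qquad r_2=\begin{cases}\dfrac{2(s+b)}{d+2s+b+b/a},&s<d/2,\\[2mm]\infty,&s\ge d/2.\end{cases}$$

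**Theorem 2** *Let $s+b\ge d/2$. Then, for every $a>0$,*

$$r^*(\mathcal P_\beta)=\min\{1/2,\ r_1,\ r_2\}.$$

*If in addition $s\ge d/4$, then $r^*(\mathcal P_\alpha)$ has the same value. No larger exponent is attainable even when the errors are i.i.d. $N(0,1)$ and independent of the regressors.*

**Theorem 3** *Let $s+b>d/2$, and define $a^*$ by (1.2).*

*(a) Suppose $a>a^*$. Let $\theta_T=\tilde\theta$ if $s>d/2$, and $\theta_T=\hat\theta$ with suitable $q,r$ otherwise. Then $\theta_T$ is $\sqrt T$-consistent uniformly over $\mathcal P_\alpha$. Moreover,*

$$\theta_T-\theta_0=L_T+o_p(T^{-1/2})$$

*under every law in $\mathcal P_\alpha$, and uniformly if $b>0$. If, given the regressors, the errors are independent with variances $\sigma^2(X_t)$ and bounded fourth moments, then*

$$\sqrt T(\theta_T-\theta_0)\Rightarrow N\Big(0,\int\sigma^2/f\Big).$$

*(b) If $a<a^*$, then $r^*(\mathcal P_\alpha)\le r^*(\mathcal P_\beta)<1/2$.*

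**Remark 1** The limiting variance is the efficiency bound for independent data (Lewbel and Schennach, 2007). For serially correlated errors, any central limit theorem for $\sqrt TL_T$ passes to $\theta_T$.

**Remark 2** If $f$ is known, the minimax exponent is $\min\{1/2,r_1\}$ in both models, for every $s>0$. The upper bound is Step 4 of the proof of Theorem 1(b), and the lower bound uses only $f\equiv1$. Hence, whenever $r_2<\min\{1/2,r_1\}$ in Theorem 2, knowing $f$ improves the exponent. In the same smoothness classes it does not do so for independent data.

**Remark 3** The infeasible average $T^{-1}\sum_tY_t/f(X_t)$ is not uniformly $\sqrt T$-consistent for any $a<1$. In Step 2 of the proof of Theorem 2, take $g(x)=x_1$ and place the unvisited cube at the origin. The error of this average is then of order $T^{-a/(1+a)}$ with probability bounded away from zero.

## 3 Examples

Table 1 evaluates the critical exponent with and without knowledge of $f$.

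**Table 1: Critical mixing exponents**

| $d$ | $s$ | $b$ | $f$ known | $f$ unknown |
|---|---|---|---|---|
| 1 | 1 | 0 | 1/3 | 1/3 |
| 1 | 2 | 0 | 1/5 | 1/5 |
| 3 | 2 | 0 | 3/7 | 3/7 |
| 4 | 1 | 2 | 2/3 | 2/3 |
| 4 | 1 | 1.1 | 2/3 | 11/13 |
| 7 | 2 | 2 | 7/11 | 2/3 |

Within the range of Theorem 3, the two thresholds differ exactly when $s<d/2$ and $b<d(d-2s)/\{2(d-s)\}$. As $b$ decreases to $d/2-s>0$, the threshold for unknown $f$ rises to one.

## 4 Summary and Extensions

Under Assumption A and $s+b>d/2$, formula (1.2) separates the mixing exponents that permit $\sqrt T$-consistent estimation from those that do not. Whether that rate is attained at $a=a^*$ itself is not decided here. Nor are logarithmic factors, the minimax exponent for $s+b<d/2$, or the exponent below the threshold under strong mixing when $s<d/4$.

Estimator (2.1) needs only an upper bound on the smoothness, whereas the tuning of (2.2) uses $s$, $b$ and $a$. The lower bounds use regressors that repeat their values, so assuming bounded joint densities could change the answer. Feedback from errors to regressors and densities that approach zero are also left open.

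## Appendix A: Main Proofs

Constants $C,c>0$ depend only on fixed parameters, and $T$ is large. We write $U\lesssim V$ if $|U|\le CV\log^CT$ with probability tending to one, uniformly over the model. Put

$$v_+=T^{-q/p},\qquad\eta=(Tv_0)^{-q/p},\qquad \Delta_Q=\sum_i\big\{|(\mathbb P_i-P)\varphi_Q\varphi_Q'|+|(\mathbb P_i-P)(\varphi_Q/f)|\big\},$$

where the sum is over the empirical measures in use. Note that $\Delta_Q$ also bounds $|(\mathbb P_i-P)\varphi_Q|$ and $|(\mathbb P_i-P)(Q)|$.

Let $\bar g$ be the fit $\hat g$ computed with all errors set to zero, and let $h=g-\bar g$. Members of $\mathcal Q$ or $\mathcal R$ are called *leaves*. A leaf is *early* if its volume exceeds $v_0$.

**Proof of Theorem 1(a):** Let $\mathbf e$ be the first coordinate vector, and put $w=\varphi_Q'\Gamma_Q^{-1}\mathbf e$ on $Q\in\mathcal Q$. Then

$$\tilde\theta-\theta_0=-\int h+\frac1T\sum_tw(X_t)\epsilon_t.$$

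By Lemma 3, $\int|h|\lesssim v_0^S+v_+^{1+S}$, so the first term is $O_p(T^{-r})$. The second differs from $L_T$ by a conditionally centred variable with conditional variance at most $MT^{-1}\mathbb P_1(w-1/f)^2$.

On each cube of volume $v_0$, put $\bar w=\varphi_Q'(E\Gamma_Q)^{-1}\mathbf e$. We have $|w|+|\bar w|\lesssim1$, and $\mathbb P_1(Q)\le|Q|\log T$ on every leaf. On leaves of volume $v_0$, $|w-\bar w|\lesssim\Delta_Q/|Q|$. Early leaves have total volume $\lesssim\eta$. Lemma 3 therefore gives $\mathbb P_1(w-\bar w)^2\lesssim\eta$, and $\eta$ decays faster than every power of $\log T$.

Finally, $\bar w$ is the $L^2(P)$ projection of $1/f$ on the piecewise polynomials at volume $v_0$. Thus $E\,\mathbb P_1(\bar w-1/f)^2$ is at most $M^2$ and tends to zero. The convergence is uniform when $b>0$. ∎

**Proof of Theorem 1(b):** By Lemma 3, each leaf has volume $v$ with $v_0\le v\lesssim v_+$. A bound that is a power of $v$ therefore need only be checked at $v=v_+$ and $v=T^{-\kappa}$. By (2.3), $v_+^{1+S}\le T^{-r}$, $v_0^{S+B}\le CT^{-r}$, and $\eta$ decays polynomially.

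**Step 1: The weights.** By construction, $|\hat u|\le C\log T$, and $\mathbb P_2(R)\le2^d|R|\log T$ for $R\in\mathcal R$. Also,

$$|1/\max(y,1/\log T)-1/f|\le C\log T\,\min(1,|y-f|).$$

Since $f$ and $1/f$ have bounded $C^b$ norms, on leaves $Q\subset R$ we obtain

$$|\hat u-1/f|\lesssim|Q^*|^B+\min(1,\Delta_{Q^*}/|Q^*|),\qquad|\tilde f-f|\le C(|R|^B+\Delta_R/|R|).\tag{A-1}$$

It follows that $H_Q\le C(|Q|+Z_Q)\log^2T$, where

$$Z_Q=\Delta_Q+(|Q|+\mathbb P_2(Q))\Delta_R/|R|.$$

Now $\sum_{Q\subset R}(|Q|+\mathbb P_2(Q))^p\le(|R|+\mathbb P_2(R))^p\lesssim|R|^p$, so Lemma 3 gives $\sum_{\mathcal Q}Z_Q^p\lesssim T^{-q}$. For heavy cubes, $H_Q\lesssim Z_Q$. With Hölder's inequality, this yields

$$\sum_{\text{heavy}}H_Q^p\lesssim T^{-q},\qquad\sum_{\text{heavy}}H_Q\lesssim\eta.\tag{A-2}$$

**Step 2: The conditional bias.** Put $w_0=2\hat u-\hat u^2f$, and $\bar f=\Pi_Rf$ on $R\in\mathcal R$. The conditional bias is

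$$\begin{aligned}\mathbb P_2(w^\circ h)-\int h={}&-\int h(1-f\hat u)^2-\mathbb P_2[\hat u^2h(\bar f-f)]-\mathbb P_2[(\hat w-w^\circ)h]\\&+(\mathbb P_2-P)(w_0h)-\mathbb P_2[\hat u^2h(\tilde f-\bar f)].\end{aligned}$$

Call these terms $\mathcal B_1,\dots,\mathcal B_5$. We first record that, over the volumes of leaves,

$$\max_v\,T^{-q}v^{S-\omega}\lesssim T^{-r}.\tag{A-3}$$

Indeed, at $v_+$ the expression is at most $T^{-q}v_+^{S-q}=v_+^{1+S}$, which suffices if $S\ge\omega$. Otherwise, its value at $T^{-\kappa}$ is $T^{-r-q+\kappa(B+\omega)}\le T^{-r}$ by (2.4).

Use (A-1), $|Q^*|\asymp|Q|^{1/2}$, and $\min(1,x)^2\le x^p$. Since $\omega\ge q/2$, Lemma 3 and (A-3) give

$$\mathcal B_1\lesssim\sum_{\mathcal Q}|Q|^{1+S+B}+\sum_vv^{S-q/2}T^{-q}\lesssim T^{-r}.$$

Lemma 3, the dropping rule and (A-2) give

$$\mathcal B_2\lesssim\sum_{\mathcal R}|R|^{1+S+B}\lesssim T^{-r},\qquad \mathcal B_3\lesssim\sum_{\text{dropped}}|Q|^SH_Q\le T^{q-r}\sum_{\text{heavy}}H_Q^p\lesssim T^{-r}.$$

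For $\mathcal B_4$, put $g_Q=|Q|^{-S}(g-\Pi_Qg)$. On $Q\in\mathcal Q$, the function $w_0h$ is a linear combination of boundedly many nonrandom, uniformly bounded functions. These are the rescaled monomials of degree at most $3k$, multiplied by $1$, $f$, $g_Q$ or $fg_Q$. The coefficients depend only on the regressors in $I_1$, and are at most $C|Q|^S\log^CT$. Similarly,

$$\mathcal B_5=-\sum_{\mathcal R}U_R'(\mathbb P_3-P)\varphi_R,\qquad U_R=|R|^{-1}\mathbb P_2(\hat u^2h\varphi_R).$$

Here $U_R$ depends only on the regressors in $I_1\cup I_2$, and $|U_R|\le C|R|^S\log^CT$.

Apply Lemma 2 at each of the $O(\log T)$ dyadic volumes $v$, with $K\le C/v$, giving coefficient zero to cubes outside the relevant partition. Volume $v$ contributes $\lesssim v^Sv_+$ in $\mathcal P_\beta$, and $\lesssim v^Sv_++T^{-q}v^{S-q/p}$ in $\mathcal P_\alpha$. By (A-3), $\mathcal B_4+\mathcal B_5\lesssim T^{-r}$.

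**Step 3: The conditional variance.** Put $\iota_Q=\int\varphi_Q-\mathbb P_2(w^\circ\varphi_Q)$. The part of $\hat\theta$ that is linear in the errors equals

$$\frac1n\sum_{t\in I_1}\sum_{\mathcal Q}|Q|^{-1}\iota_Q'\Gamma_Q^{-1}\varphi_Q(X_t)\epsilon_t+\frac1{T-4n}\sum_{t\in I_2}w^\circ(X_t)\epsilon_t.$$

The average of $\epsilon_t/f(X_t)$ over $I_2$ is $L_T+o_p(T^{-1/2})$, because $n/T\to0$. After subtracting that average, (A3) leaves a conditional variance

$$\lesssim\frac1T\sum_{\mathcal Q}\Big\{\frac{|\iota_Q|^2}{|Q|}+\mathbb P_2\big[(w^\circ-1/f)^21_Q\big]\Big\}.\tag{A-4}$$

If $Q$ is dropped or is not heavy, then $|\iota_Q|\lesssim|Q|$ and $\sup_Q|w^\circ|\lesssim1$. For every $Q$,

$$|\iota_Q|\le\Delta_Q+C\,\mathbb P_2(|w^\circ-1/f|1_Q).$$

These cubes therefore contribute $\lesssim T^{-1}(\eta+\mathbb P_2|w^\circ-1/f|)$ to (A-4).

To bound the last quantity, note that $\hat w-1/f=-(1-f\hat u)^2/f-\hat u^2(\tilde f-f)$. Also, every cube $A$ satisfies $\mathbb P_2(A)\min(1,\Delta_A/|A|)\le(M+1)\Delta_A$. Then (A-1), (A-2) and Lemma 3 imply

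$$\mathbb P_2|w^\circ-1/f|\lesssim v_+^{B/2}+\eta.$$

The contribution of these cubes is thus $o_p(T^{-1})$.

For a heavy cube that is kept, the expression in braces in (A-4) is at most $CH_Q^2/|Q|$, and $H_Q\le T^{-1}(T^r|Q|^S)^{1/q}$. Writing $H_Q^2=H_Q^pH_Q^{1-q}$ and using (A-2), these cubes contribute

$$\lesssim T^{-2}\max_v\,v^{-1}(T^rv^S)^{(1-q)/q}.$$

At $v_+$ we have $T^rv_+^S\le T^{q/p}$, so the value is at most $T^{-2+1/p}$, which is polynomially smaller than $T^{-1}$. At $T^{-\kappa}$ the value is $T^{-2+\kappa(1-B+B/q)}$, which is at most $T^{-2r}$ by the last condition in (2.3). Chebyshev's inequality proves the theorem.

**Step 4: Known density (Remark 2).** Take $w^\circ=1/f$ and $v_0\asymp v_+$. The conditional bias is $(\mathbb P_2-P)(h/f)$, which is $\lesssim v_+^{1+S}$ in $\mathcal P_\alpha$ by the argument for $\mathcal B_4$. Since $|\iota_Q|\le\Delta_Q$, the sum in (A-4) is at most $v_0^{-1}(\sum\Delta_Q^p)^{2/p}\lesssim v_+$. Now let $q$ increase to $\min(a,1)$. ∎

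**Proof of Theorem 2:** There are five steps.

**Step 1: Attainability.** For $S\ge1/2$, apply Theorem 1(a) with $q$ close to $\min(a,1)$.

Let $S<1/2$, so that $B>0$, and take $0<r<\min\{1/2,r_1,r_2\}$. Then (2.3) holds for $q$ close to $\min(a,1)$. To check (2.4), suppose $S<\omega$. Since $\kappa\le2r$,

$$\kappa(B+\omega)=r+\kappa(\omega-S)\le\frac qp(1+S)(1+2\omega-2S).$$

The product $(1+S)(1+2\omega-2S)$ decreases in $S\ge0$. For $\omega=q/2$, it equals $p$ at $S=0$. For $\omega=q/p$, it is at most $p$ at $S=1/4$, because $8q^2-9q+3>0$. Hence Theorem 1(b) applies in both cases claimed.

**Step 2: The bounds $1/2$ and $r_1$.** From now on, the errors are i.i.d. $N(0,1)$ and independent of the regressors. Constant regression functions show that $r^*\le1/2$.

Use Lemma 4 with $m=1$ and $\ell_1=\lceil T^{1/(1+a)}\rceil$. Let $f_1$ be uniform on a cube $Q_0$ of volume $\mu_1\asymp T^{-a/(1+a)}$, and let $f_0$ be uniform on its complement. Then $f\equiv1$. The probability that the sample visits $Q_0$ is at most $2T\pi_1\le1/4$.

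Compare $g=0$ with a smooth nonnegative bump on $Q_0$ of height $c\mu_1^S$. Both satisfy (A2). The two laws of the data are within $1/4$ in total variation, while the two values of $\theta_0$ differ by a multiple of $\mu_1^{1+S}\asymp T^{-r_1}$. Thus $r^*\le r_1$.

**Step 3: Scales for the bound $r_2$.** It remains to show that $r^*\le r$ whenever $S<1/2$ and $r_2<r<\min\{1/2,r_1\}$. In this case $B>0$ and $a<1$.

The number $r_2$ is a weighted mean of $2S/(1+2S)$ and $2a/(1+a)$. The latter exceeds $r_1>r_2$, so $r_2\ge2S/(1+2S)$. Fix $r'\in(r_2,r)$ and consider the segment of points $(x,\lambda)$ with

$$Sx+a\lambda=r',\qquad0\le\lambda\le\lambda_*=\frac{Br'}{a(S+B)}.$$

On it, $x+(1-a)\lambda>2-2r'$. Indeed, at the two endpoints this inequality reads $r'>2S/(1+2S)$ and $r'>r_2$. Moreover, $\lambda_*<1/(1+a)$. Otherwise the point with $\lambda=1/(1+a)$ would have $x>2a/(1+a)$, forcing $r'>r_1$.

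Fix an integer $m>a\lambda_*/(r-r')$. For $0\le i\le m$, put $\lambda_i=i\lambda_*/m$ and $\kappa_i=(r'-a\lambda_i)/S$. The $\kappa_i$ are positive and decreasing, and

$$S\kappa_{i-1}+a\lambda_i<r\quad(i\ge1),\qquad(S+B)\kappa_m<r,\tag{A-5}$$

$$\kappa_i+(1-a)\lambda_i>2-2r\quad(i\ge0).\tag{A-6}$$

We use Lemma 4 with $\ell_i=\lceil T^{\lambda_i}\rceil\le T$. Write $c_i=\mu_0+\dots+\mu_i$ and $c_{-1}=0$.

**Step 4: A path of priors.** Put $N_j=\lceil T^{\kappa_j/d}\rceil$ and $K_j=(2N_j+1)^d-1$. Let $e_j(x)\in\mathbb R^{K_j}$ list the functions $\sqrt{2/K_j}\cos(2\pi\nu'x)$ and $\sqrt{2/K_j}\sin(2\pi\nu'x)$, with one $\nu$ from each pair $\pm\nu$ in $\{-N_j,\dots,N_j\}^d\setminus\{0\}$. Then

$$|e_j(x)|=1,\qquad\int e_j=0,\qquad\int e_je_j'=I/K_j.\tag{A-7}$$

Let $\xi=(\xi_0,\dots,\xi_m)$ and $\zeta=(\zeta_0,\dots,\zeta_m)$, with $\xi_j,\zeta_j\in\mathbb R^{K_j}$, be jointly Gaussian. Each is standard, and $E\xi\zeta'=\rho I$ with $0\le\rho\le1/2$. Put $\delta=T^{-r}$, $\gamma_j=K_j^{-S}/\log^2T$ and $\tau_j=\delta/\gamma_j$. Define

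$$g=-\rho\delta+\sum_{j=0}^m\gamma_j\zeta_j'e_j,\qquad F_j=\frac{\exp(\tau_j\xi_j'e_j)}{\int\exp(\tau_j\xi_j'e_j)},\qquad \mu_if_i=c_iF_i-c_{i-1}F_{i-1}.\tag{A-8}$$

Then $\theta_0=-\rho\delta$ and $\int f_i=1$. The marginal density telescopes to $f=F_m$, so only the last of the $F_j$ has to be smooth.

Let $\Lambda(\xi)=\max_j\|\xi_j'e_j\|_\infty$. Bernstein's inequality gives $\|\xi_j'e_j\|_{C^u}\le C_uN_j^u\Lambda(\xi)$ for each $u>0$. It also bounds $\|\xi_j'e_j\|_\infty$ by twice the maximum over a grid of $CK_j$ points. Hence

$$\Pr(\Lambda(\xi)\ge\log T)\le CK_0\exp(-\tfrac18\log^2T).\tag{A-9}$$

On $\{\Lambda(\xi)\le2\log T\}$ we have $\|F_j-1\|_\infty\le C\tau_j\log T$. By (A-5), uniformly on this set, $\|f_i-1\|_\infty\to0$ for all $i$ and $\|F_m-1\|_{C^b}\to0$. Likewise, $\|g\|_{C^s}\to0$ on $\{\Lambda(\zeta)\le2\log T\}$. On the intersection of these sets, (A-8) defines a law in $\mathcal P_\beta$.

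**Step 5: The ends of the path cannot be distinguished.** Reveal the starting times and types of all spells. This can only help the statistician, and their law does not involve $\rho$, $\xi$ or $\zeta$. The remaining data are the responses and the locations $x_l$ of the spells that appear in the sample, whose types we denote by $i(l)$. The likelihood is $\mathcal L_X(\xi)\mathcal L_Y(\zeta,\rho)$, where

$$\mathcal L_X=\prod_lf_{i(l)}(x_l),\qquad\mathcal L_Y=\prod_t\phi(Y_t-g(X_t)),$$

and $\phi$ is the standard normal density.

Put $\chi(\xi)=\min\{1,(2-\Lambda(\xi)/\log T)_+\}$ and $\bar{\mathcal L}_\rho=E_\rho[\chi\mathcal L_X\mathcal L_Y]$, where $E_\rho$ integrates over $(\xi,\zeta)$. By Step 4, $\bar{\mathcal L}_\rho$ is within $o(1)$ in $L^1$ of a mixture of laws in $\mathcal P_\beta$, all having $\theta_0=-\rho\delta$. It therefore suffices to prove that $\|\bar{\mathcal L}_{1/2}-\bar{\mathcal L}_0\|_1\to0$.

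The Gaussian interpolation identity (Price, 1958) states that, for bounded Lipschitz functions $A_1$ and $A_2$,

$$\partial_\rho E_\rho[A_1(\xi)A_2(\zeta)]=E_\rho[\nabla A_1(\xi)'\nabla A_2(\zeta)].$$

With $\epsilon_t=Y_t-g(X_t)$, we have $\nabla_{\zeta_j}\log\mathcal L_Y=\gamma_j\sum_t\epsilon_te_j(X_t)$ and $\partial_\rho\log\mathcal L_Y=-\delta\sum_t\epsilon_t$. Consequently,

$$\partial_\rho\bar{\mathcal L}_\rho=E_\rho\Big[\mathcal L_X\mathcal L_Y\Big\{\chi\,\Xi+\sum_t\epsilon_t\sum_j\gamma_je_j(X_t)'\nabla_{\xi_j}\chi\Big\}\Big],\tag{A-10}$$

where

$$\Xi=\sum_t\epsilon_t\Big\{\sum_lD_{i(l)}(x_l,X_t)-\delta\Big\},\qquad D_i(x,y)=\sum_j\gamma_je_j(y)'\nabla_{\xi_j}\log f_i(x).$$

Put $G_j(x,y)=e_j(y)'\{e_j(x)-\int e_jF_j\}$. Since $\gamma_j\tau_j=\delta$, differentiating (A-8) gives

$$D_i(x,y)=\delta\,\frac{c_iF_i(x)G_i(x,y)-c_{i-1}F_{i-1}(x)G_{i-1}(x,y)}{c_iF_i(x)-c_{i-1}F_{i-1}(x)}.$$

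On the support of $\chi$, (A-7) implies $\int G_j(x,y)^2dx\le C/K_j$ and $|G_j(x,x)-1|\le CK_j^{-1/2}$. Also, $\int G_j(x,y)F_j(x)\,dx=0$ and $K_{i-1}\ge K_i$. Hence, for every $y$,

$$\int D_i(x,y)f_i(x)\,dx=0,\qquad\int D_i(x,y)^2f_i(x)\,dx+\{D_i(y,y)-\delta\}^2\le\frac{C\delta^2}{\mu_i^2K_i}.\tag{A-11}$$

Each $X_t$ is one of the independent locations $x_l$. By (A-11), the term for that location nearly cancels $\delta$, whatever the type of the spell. Given $X_t$, the other terms are independent and centred. The expected number of spells of type $i$ in the sample is at most $2T\pi_i$. Therefore, uniformly in $\rho$, $\zeta$, and $\xi$ in the support of $\chi$,

$$E[\Xi^2\mid\xi,\zeta]\le CT^2\delta^2\sum_{i=0}^m\frac{\pi_i}{\mu_i^2K_i}\le C\sum_{i=0}^mT^{2-2r-\kappa_i-(1-a)\lambda_i}\longrightarrow0$$

by (A-6).

The function $\chi$ is 1-Lipschitz and is constant where $\Lambda<\log T$. The second term of (A-10) thus has $L^1$ norm at most $C\sqrt T\Pr(\Lambda(\xi)\ge\log T)$, which tends to zero by (A-9). So $\sup_\rho\|\partial_\rho\bar{\mathcal L}_\rho\|_1\to0$. Integrating over $\rho$ completes the proof. ∎

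**Proof of Theorem 3:** We have $r_1<1/2$ exactly when $a<1/(1+2S)$. For $S<1/2$, we have $r_2<1/2$ exactly when $a<B/(2S+3B-1)$. Part (b) follows from Theorem 2.

For part (a), choose $a^*<q<\min(a,1)$. If $S>1/2$, Theorem 1(a) applies with some $r>1/2$. If $S\le1/2$, then $B>0$ and

$$q>1/2,\qquad2qS>1-q,\qquad q(2S+3B-1)>B.$$

Thus (2.3) holds strictly at $r=1/2$. With $\omega=q/p$, the second alternative in (2.4) holds strictly at $r=1/2$ provided that $2q(S+B)-B>\omega$. There are two cases.

- If $B\le\omega$, the third inequality above gives $2q(S+B)-B>q(1-B)\ge q(1-\omega)=\omega$.
- If $B>\omega$, the first two give $2q(S+B)-B>1-q+(2q-1)\omega=\omega+(1-q)(1-2\omega)\ge\omega$.

By continuity, Theorem 1(b) applies in $\mathcal P_\alpha$ with some $r>1/2$.

This proves the expansion, and $EL_T^2\le M^3/T$ gives uniform $\sqrt T$-consistency. The normal limit follows from Lyapunov's theorem, applied conditionally on the regressors, and from the ergodic theorem for $T^{-1}\sum_t\sigma^2(X_t)/f(X_t)^2$. ∎

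## Appendix B: Auxiliary Results

In Lemmas 1–3, Assumption A holds, $0<q<\min(a,1)$ and $p=1+q$. Call a seminorm on $\mathbb R^K$ an *$L^p$ seminorm* if $\|x\|^p=\int|u'x|^p\nu(du)$ for some measure $\nu$. Examples are the $\ell_p$ norm and, with $\nu$ Gaussian, every Euclidean seminorm. We use three known facts.

(F1) For every $L^p$ seminorm, there is a continuous map $\Psi$ into a separable Hilbert space with $\Psi(0)=0$ and $|\Psi(x)-\Psi(y)|^2=\|x-y\|^p$ (Schoenberg, 1938).

(F2) Bounded random elements $U,V$ of a separable Hilbert space satisfy
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\,\alpha(\sigma(U),\sigma(V))\,\|U\|_\infty\|V\|_\infty,$$
with a universal constant $C$ (Dehling and Philipp, 1982).

(F3) The strong mixing coefficient of a pair of independent processes is at most the sum of their coefficients (Bradley, 2005, Theorem 5.1).

The first lemma is related to the laws of large numbers of Rio (1995) and Dedecker and Merlevède (2008). Its doubling argument goes back to Ibragimov (1975).

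**Lemma 1** *Let $\psi:[0,1]^d\to\mathbb R^K$ satisfy $\|\psi(x)\|\le1$ in an $L^p$ seminorm. Then, for all $N\ge1$,*

$$E\Big\|\sum_{t=1}^N\{\psi(X_t)-P\psi\}\Big\|^p\le CN,$$

*where $C$ depends only on $a$, $q$ and $M$.*

**Proof.** Let $X^*$ be an independent copy of the process, and put $W_t=\psi(X_t)-\psi(X_t^*)$. By Jensen's inequality, it suffices to bound $\varsigma(N)^p=E\|W_1+\dots+W_N\|^p$.

Let $U$ and $V$ be sums of the $W_t$ over intervals of lengths $N_1=\lceil N/2\rceil$ and $N_2=\lfloor N/2\rfloor$, separated by a gap of length $\ell$. By (F1),

$$\|U+V\|^p=\|U\|^p+\|V\|^p-2\langle\Psi(U),\Psi(-V)\rangle.$$

By (F2) and (F3), its expectation exceeds the value for independent $U,V$ by at most $CN^p\ell^{-a}$. That value is at most $\varsigma(N_1)^p+\varsigma(N_2)^p$, by symmetry and the inequality $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$.

Shifting the second half of $W_1+\dots+W_N$ by $\ell$ adds one sum of length $\ell$ and removes another. Thus

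$$\varsigma(N)\le\{\varsigma(N_1)^p+\varsigma(N_2)^p+CN^p\ell^{-a}\}^{1/p}+2\varsigma(\ell).$$

Take $\ell=\lceil N^\gamma\rceil$ with $q/a<\gamma<1$. Then $A_j=1\vee\max_{N\le2^j}\varsigma(N)N^{-1/p}$ satisfies $A_{j+1}\le A_j(1+C2^{-cj})$ for large $j$. Since $\varsigma(N)\le2N$ controls small $j$, the sequence is bounded. ∎

**Lemma 2** *Let $n=\lfloor T/\log T\rfloor$, and let $\mathbb P$ be the empirical measure over a time interval of length at least $n$. Let $\psi:[0,1]^d\to\mathbb R^K$ be nonrandom with $\|\psi(x)\|_1\le1$. Let $U\in[-1,1]^K$ be a function of regressors that precede the interval by at least $n$ periods. Outside an event of probability $O(\log^{-2}T)$,*

$$|U'(\mathbb P-P)\psi|\le C(T^{-q/p}+T^{-q}K^{q/p})\log^CT.$$

*In $\mathcal P_\beta$, the second term may be omitted.*

**Proof.** Put $V=(\mathbb P-P)\psi$ and $\tau=n^{-q/p}\log^2T$. For fixed $x$, define $\|x\|_U^2=E(U'x)^2\le\|x\|_1^2$. By Lemma 1, the event $\mathcal E=\{\|V\|_U\le\tau,\ \|V\|_p\le\tau\}$ fails with probability $O(\log^{-2}T)$.

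If $U$ and $V$ were independent, we would have $E[(U'V)^21_{\mathcal E}]\le\tau^2$. Their joint law is within $\beta(n)$ of the product law. Markov's inequality then gives the claim for $\mathcal P_\beta$.

For $\mathcal P_\alpha$, put $y=Kn^{-q}$ and $z=\tau y^{-1/p}$. Write $V=V_1+V_2$, where $V_1$ retains the coordinates of absolute value at most $z$. On $\mathcal E$,

$$\|V_2\|_1\le z^{-q}\tau^p=\tau y^{q/p},\qquad\|V_1\|_U\le\tau(1+y^{q/p}),\qquad|V_1|^2\le z^{1-q}\tau^p.$$

Apply (F2) to the matrices $UU'$ and $V_1V_1'1_{\mathcal E}$, with the trace inner product. This gives

$$E[(U'V_1)^21_{\mathcal E}]\le\tau^2(1+y^{q/p})^2+Cyz^{1-q}\tau^p\le C\tau^2(1+y^{q/p})^2.$$

Now use Markov's inequality, $|U'V_2|\le\|V_2\|_1$, and $n^{-q/p}y^{q/p}=n^{-q}K^{q/p}$. ∎

**Lemma 3** *For either estimator, the unit cube is covered with probability tending to one, and the following hold.*

*(a) Summing over all dyadic cubes of volume at least $v_0$, $\sum\Delta_Q^p\lesssim T^{-q}$ and $\sum\Delta_Q\lesssim\eta$.*

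*(b) The largest early leaf has volume $\lesssim v_+$, and the early leaves have total volume $\lesssim\eta$.*

*(c) For each fixed $u>0$, $\sum_{\text{leaves}}|Q|^{1+u}\lesssim v_0^u+v_+^{1+u}$.*

*(d) On each $Q\in\mathcal Q$, $|\bar g-\Pi_Qg|+|h|\le C|Q|^S\log^2T$.*

**Proof.** Cubes of equal volume are disjoint. Lemma 1 with the $\ell_p$ norm therefore gives $E\sum_{|Q|=v}\Delta_Q^p\le C(T/\log T)^{-q}$. There are $O(\log T)$ volumes and $O(1/v_0)$ cubes, so (a) follows from the inequalities of Markov and Hölder.

The eigenvalues of $E\Gamma_Q$ lie in $[1/M,M]$. If $Q$ is not covered, or if $\mathbb P_2(Q)>|Q|\log T$, then $\Delta_Q\ge|Q|/(2M)$. This proves the assertion about the unit cube. Every early leaf either satisfies this inequality or has a child that does. Hence

$$\sum_{\text{early}}|Q|^p\lesssim T^{-q}=v_+^p,\qquad\sum_{\text{early}}|Q|\lesssim\eta,$$

which gives (b).

In (c), leaves of volume $v_0$ contribute at most $Cv_0^u$. Early leaves contribute $\lesssim v_+^{1+u}$ if $u\ge q$, and $\lesssim v_0^{u-q}T^{-q}\le v_0^u$ if $u<q$.

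For (d), use

$$\bar g-\Pi_Qg=|Q|^{-1}\varphi_Q'\Gamma_Q^{-1}\mathbb P_1[\varphi_Q(g-\Pi_Qg)],$$

together with the eigenvalue bounds on $\Gamma_Q$, which also give $\mathbb P_1(Q)\le|Q|\log T$. ∎

The last construction is in the spirit of the duration model of Parke (1999).

**Lemma 4** *Take integers $1=\ell_0\le\dots\le\ell_m$ and densities $f_0,\dots,f_m$. Put $\pi_0=1$, and $\pi_i=\ell_i^{-1-a}/(8m)$ for $i\ge1$. Independently for every $t\in\mathbb Z$ and every $i$, start a spell of type $i$ at time $t$ with probability $\pi_i$. It covers the times $t,\dots,t+\ell_i-1$ and carries an independent location drawn from $f_i$.*

*Among the spells covering $t$, select the most recent one of the highest type. Let $X_t$ be its location, and let $\mu_i$ be the probability that its type is $i$. Then $\mu_i$ does not depend on the densities, and $\mu_i\asymp\ell_i^{-a}$ with constants depending only on $m$. The process is stationary, has density $\sum_i\mu_if_i$, and satisfies $\beta(t)\le t^{-a}$.*

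**Proof.** Stationarity and the formula for the density follow from the construction. A given time is covered by type $i$ with probability $1-(1-\pi_i)^{\ell_i}\in[\pi_i\ell_i/2,\pi_i\ell_i]$. Independently, no higher type covers it with probability at least $7/8$. This gives the order of $\mu_i$.

Now redraw all spells starting at times $\le0$. The resulting copy of the process is independent of $(X_u)_{u\le0}$. It agrees with $X$ from time $t$ onwards unless one of the removed or redrawn spells covers $t$. Therefore

$$\beta(t)\le2\sum_{i:\,\ell_i>t}\pi_i\ell_i\le t^{-a}.\qquad∎$$
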